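# A DIRECT PROOF OF EPIGRAPHICAL CONVERGENCE FOR THE LOG-EXPONENTIAL APPROXIMATION IN SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, López and Pérez-Aros proved that log-exponential means of the first $k$ members of a family of functions converge pointwise and epigraphically to the supremum of the family. They assume that the family is jointly lower semicontinuous, that the sampled indices are dense in a metric space, and that the smoothing parameters satisfy $\rho_k^{-1}\ln k\to0$. We prove their theorem, under the same assumptions, from one elementary inequality and one passage to the limit. The proof needs no auxiliary functions, no reduction to a countable supremum and no theorem on epigraphical convergence. We also give a short proof of their theorem on convergence of gradients, which requires in addition a compact index set and data that are locally jointly continuous together with their gradients.

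**Keywords.** Epigraphical convergence; Gradient consistency; Log-exponential smoothing; Semi-infinite programming; Supremum function.

## 1. Introduction

A semi-infinite program has finitely many unknowns and infinitely many constraints. It can be written as

$$\min\psi(x)\quad\text{subject to}\quad f_t(x)\le0\ \text{ for all }t\in T.$$

The constraints amount to the single inequality $f(x)\le0$, where $f:=\sup_{t\in T}f_t$. However, $f$ may be hard to evaluate and is usually nonsmooth. Sampling $T$ addresses the first difficulty, and replacing the resulting maximum by a log-exponential mean addresses the second.

Both devices have a long history. For the smoothing of finite maxima see Bertsekas [3] and Nesterov [7], and for a recent treatment see Adly, Maulén and Vilches [1]. Smoothing was combined with discretization by Sheu and Lin [13] and by Auslender, Goberna and López [2]. Burke and Hoheisel [4] developed a general theory of epi-convergent smoothing.

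The fundamental result of Correa, López and Pérez-Aros [5, Theorem 3.1] states that the combined approximations $\varphi_k$, defined in (3.1) below, converge to $f$ pointwise and epigraphically. It assumes joint lower semicontinuity, a dense sample and $\rho_k^{-1}\ln k\to0$, but no compactness, convexity or finiteness. Their proof, the only one we know of in this generality, is already short. It has four steps:

1. A lemma reduces the supremum over $T$ to a supremum over the sample.
2. The finite maxima $m_k=\max_{i\le k}f_{t_i}$ are introduced and compared with $\varphi_k$.
3. The theorem on monotone epi-limits [10, Proposition 7.4(d)] is applied to $m_k$.
4. The conclusions are transferred from $m_k$ to $\varphi_k$.

In this paper, we bypass the maxima $m_k$. To compare $\varphi_k$ with a given $f_t$, we keep only the term of the sum whose index is nearest to $t$. The index and the variable then converge together, and the desired inequality is the definition of joint lower semicontinuity. The lemma, the monotone convergence theorem and the transfer step all disappear.

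The ingredients are not new. The bounds for log-exponential means are classical; see [9]. Following an index by nearby grid points is standard in consistent approximation [8, Chapter 3], and it underlies lopsided convergence [6, 12]. The same nearest-point choice appears, for a different problem, in [11, Example 3.3]. Our contribution is the shorter route to the theorems of [5].

The paper is arranged as follows. Section 2 contains definitions only. Section 3 proves the main result, Theorem 3.1, and then the gradient theorem [5, Theorem 3.2] as Theorem 3.2. Section 4 recalls how convergence of optimal values and solutions follows for feasible programs with a coercive, lower semicontinuous objective. Section 5 concludes. The references serve only for attribution and comparison, and no proof depends on them.

## 2. Notation and Preliminaries

Throughout, $(T,d)$ is a nonempty metric space, and $\mathbb B_r(x)$ is the closed Euclidean ball in $\mathbb R^n$ with center $x$ and radius $r$. We set $\exp(+\infty)=\ln(+\infty)=+\infty$, and we abbreviate lower semicontinuous to lsc.

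**2.1. Generalized differentiation.** Let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $z$. We write $z^*\in\hat\partial g(z)$ if, for each $\eta>0$,

$$g(x)\ge g(z)+\langle z^*,x-z\rangle-\eta\|x-z\|\quad\text{for all }x\text{ near }z.$$

The set $\partial g(z)$ consists of the limits of sequences $z_j^*\in\hat\partial g(z_j)$ with $z_j\to z$ and $g(z_j)\to g(z)$. In particular, $\hat\partial g(z)\subseteq\partial g(z)$. Both sets are empty if $g(z)=+\infty$.

**2.2. Convergence of sets and functions.** For subsets $S_k$ of a Euclidean space, define the closed sets

$$\operatorname{Li}S_k:=\{p:\lim_k\operatorname{dist}(p,S_k)=0\},\qquad \operatorname{Ls}S_k:=\{p:\liminf_k\operatorname{dist}(p,S_k)=0\}.$$

As in [5], limits of gradients are understood graphically. Suppose that the functions $g_k$ are differentiable on an open neighborhood $U$ of $\bar x$, and let $G_k:=\{(x,\nabla g_k(x)):x\in U\}$. Then

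$$\operatorname{Li}\nabla g_k(\bar x):=\{x^*:(\bar x,x^*)\in\operatorname{Li}G_k\},\qquad \operatorname{Ls}\nabla g_k(\bar x):=\{x^*:(\bar x,x^*)\in\operatorname{Ls}G_k\}.$$

**Definition 2.1.** Functions $g_k:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ *epi-converge* to $g$, written $g_k\xrightarrow{e}g$, if at each $x\in\mathbb R^n$:

a) every sequence $x_k\to x$ satisfies $g(x)\le\liminf_k g_k(x_k)$;

b) some sequence $x_k\to x$ satisfies $\limsup_k g_k(x_k)\le g(x)$.

## 3. Convergence of the Log-exponential Approximation

Let $f_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $t\in T$, be given, together with points $t_1,t_2,\ldots\in T$ and numbers $\rho_k>0$. Put

$$f(x):=\sup_{t\in T}f_t(x),\qquad \varphi_k(x):=\frac1{\rho_k}\ln\left(\frac1k\sum_{i=1}^k\exp\big[\rho_kf_{t_i}(x)\big]\right).\tag{3.1}$$

The following is [5, Theorem 3.1], with its original hypotheses and conclusions.

**Theorem 3.1.** *Assume that $\{t_i\}_{i\in\mathbb N}$ is dense in $T$, that $(t,x)\mapsto f_t(x)$ is lsc, and that $\rho_k^{-1}\ln k\to0$. Then, for every $x\in\mathbb R^n$:*

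*(i) $\varphi_k(x)\to f(x)$;*

*(ii) $f(x)\le\liminf_k\varphi_k(x_k)$ whenever $x_k\to x$.*

*In particular, $\varphi_k\xrightarrow{e}f$.*

*Proof.* Fix $t\in T$ and $x_k\to x$. Let $s_k$ be a point of $\{t_1,\dots,t_k\}$ nearest to $t$, so that $s_k\to t$ by density. The sum defining $\varphi_k(x_k)$ is at least its term $\exp[\rho_kf_{s_k}(x_k)]$ and at most $k\exp[\rho_kf(x_k)]$. Hence, infinite values included,

$$f_{s_k}(x_k)-\rho_k^{-1}\ln k\ \le\ \varphi_k(x_k)\ \le\ f(x_k).\tag{3.2}$$

Since $(s_k,x_k)\to(t,x)$, lower semicontinuity and the left inequality give $f_t(x)\le\liminf_k\varphi_k(x_k)$. As $t$ is arbitrary, (ii) holds. For the constant sequence $x_k=x$, (ii) and the right inequality give (i). Finally, (ii) and (i) supply conditions a) and b) of Definition 2.1. □

**Remark 3.1.** Unlike the proof in [5], this one does not use that the samples are nested. It applies unchanged to means over any nonempty finite sets $T_k\subseteq T$ such that $d(t,T_k)\to0$ for every $t\in T$ and $\rho_k^{-1}\ln|T_k|\to0$. For such grids the finite maxima need not increase with $k$.

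**Remark 3.2.** The proof in [5] uses lower semicontinuity only in each variable separately, which is less than the theorem assumes. For the nested samples in (3.1), inequality (3.2) covers this case too. Put $L:=\liminf_k\varphi_k(x_k)$ and use a fixed $t_i$ in place of $s_k$ for $k\ge i$. This gives $f_{t_i}(x)\le L$. The closed set $\{t:f_t(x)\le L\}$ thus contains every $t_i$, so it equals $T$.

The rest of the paper uses only two facts from Theorem 3.1 and its proof. The first is $\varphi_k\le f$. The second is (ii) along an arbitrary infinite set $K\subseteq\mathbb N$:

$$x_k\to x\ \ (k\in K)\quad\Longrightarrow\quad f(x)\le\liminf_{k\in K}\varphi_k(x_k).\tag{3.3}$$

To obtain (3.3), set $x_k:=x$ for $k\notin K$ and apply (ii).

**3.1. Gradients of the approximating functions.** The next statement contains [5, Theorem 3.2]. The original proof estimates the weight of the inactive indices. It also invokes a theorem on subdifferentials of epi-limits, the convex hull formula for $\partial f$, and Zarankiewicz's compactness theorem. None of these is needed below.

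Part (a) uses the usual penalization argument for approximating subgradients; compare [10, Corollary 8.47] and [4, Lemma 3.4]. Part (b) passes to the limit in a subgradient inequality that is uniform in $k$, an idea familiar from Attouch's theorem and from Zolezzi [14].

**Theorem 3.2.** *In addition to the hypotheses of Theorem 3.1, assume that for some $\varepsilon>0$ every $f_t$ is $C^1$ on $\mathbb B_\varepsilon(\bar x)$.*

*(a) For every strictly increasing $j:\mathbb N\to\mathbb N$,*

$$\partial f(\bar x)\subseteq\operatorname{Li}\nabla\varphi_k(\bar x)\subseteq\operatorname{Ls}\nabla\varphi_{j(k)}(\bar x).$$

*(b) If, moreover, $T$ is compact and $(t,x)\mapsto(f_t(x),\nabla f_t(x))$ is continuous on $T\times\mathbb B_\varepsilon(\bar x)$, then*

$$\operatorname{Ls}\nabla\varphi_k(\bar x)=\operatorname{Li}\nabla\varphi_k(\bar x)=\partial f(\bar x)=\hat\partial f(\bar x).$$

*Proof.* Let $U$ be the interior of $\mathbb B_\varepsilon(\bar x)$. Each $\varphi_k$ is $C^1$ on $U$. Let $G_k$ be the graph of its gradient over $U$.

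(a) The second inclusion follows from the definitions. Since $\operatorname{Li}G_k$ is closed, the first follows once we show that $(z,z^*)\in\operatorname{Li}G_k$ whenever $z\in U$ and $z^*\in\hat\partial f(z)$.

Given $\eta>0$, choose $r\in(0,\eta)$ such that $\mathbb B_r(z)\subseteq U$ and

$$f(x)\ge f(z)+\langle z^*,x-z\rangle-\eta\|x-z\|\quad\text{on }\mathbb B_r(z).$$

Put $q(x):=\frac{2\eta}r\|x-z\|^2-\langle z^*,x-z\rangle$, and let $x_k$ minimize $\varphi_k+q$ over $\mathbb B_r(z)$. Then $(\varphi_k+q)(x_k)\le\varphi_k(z)\le f(z)$. By (3.3), every accumulation point $x$ of $(x_k)$ satisfies $(f+q)(x)\le f(z)$.

On the boundary sphere, however, $f+q\ge f(z)+\eta r$. Since the sphere is compact, $x_k$ is an interior point for all large $k$. For those $k$,

$$\nabla\varphi_k(x_k)=-\nabla q(x_k)=z^*-\tfrac{4\eta}r(x_k-z),$$

and so $\operatorname{dist}((z,z^*),G_k)\le r+4\eta\le5\eta$. As $\eta$ is arbitrary, $(z,z^*)\in\operatorname{Li}G_k$.

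(b) Here $f(\bar x)$ is finite. By (a), it suffices to prove $\operatorname{Ls}\nabla\varphi_k(\bar x)\subseteq\hat\partial f(\bar x)$. Suppose that $x_k\to\bar x$ and $\nabla\varphi_k(x_k)\to x^*$ along an infinite set $K$, and fix $\eta>0$.

The map $(t,x)\mapsto\nabla f_t(x)$ is uniformly continuous on $T\times\mathbb B_\varepsilon(\bar x)$. By the mean value theorem, there is therefore $\delta\in(0,\varepsilon)$ such that

$$f_t(y)-f_t(x)\ge\langle\nabla f_t(x),y-x\rangle-\eta\|y-x\|\quad\text{for all }t\in T,\ x,y\in\mathbb B_\delta(\bar x).$$

For such $x,y$, put $\alpha_i:=e^{\rho_kf_{t_i}(x)}/\sum_{l=1}^ke^{\rho_kf_{t_l}(x)}$. These weights sum to one, and differentiation gives $\nabla\varphi_k(x)=\sum_i\alpha_i\nabla f_{t_i}(x)$. By concavity of the logarithm,

$$\begin{aligned}\varphi_k(y)-\varphi_k(x)&=\frac1{\rho_k}\ln\sum_{i=1}^k\alpha_i\,e^{\rho_k(f_{t_i}(y)-f_{t_i}(x))}\\&\ge\sum_{i=1}^k\alpha_i\big(f_{t_i}(y)-f_{t_i}(x)\big)\ \ge\ \langle\nabla\varphi_k(x),y-x\rangle-\eta\|y-x\|.\end{aligned}$$

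Take $x=x_k$ for large $k\in K$, use $\varphi_k(y)\le f(y)$, and apply (3.3). We obtain

$$f(y)\ge f(\bar x)+\langle x^*,y-\bar x\rangle-\eta\|y-\bar x\|\quad\text{for all }y\in\mathbb B_\delta(\bar x).$$

Hence $x^*\in\hat\partial f(\bar x)$. □

## 4. Application to Semi-infinite Programming

For $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, let $v$ and $v_k$ be the optimal values of

$$\min\psi(x)\quad\text{subject to}\quad f(x)\le0,\tag{P}$$

$$\min\psi(x)\quad\text{subject to}\quad\varphi_k(x)\le0.\tag{P$_k$}$$

We call $\psi$ coercive if its sublevel sets are bounded. The next result is [5, Theorem 4.1]. The argument is essentially the original one, and we include it to show that the same two facts suffice.

**Theorem 4.1.** *In addition to the hypotheses of Theorem 3.1, assume that $\psi$ is lsc, coercive, and finite at some feasible point of* (P). *Then $v_k\to v$. Moreover, any sequence of solutions $x_k$ of* (P$_k$) *is bounded, and its accumulation points solve* (P).

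*Proof.* Since $\varphi_k\le f$, we have $v_k\le v<+\infty$. Each $\varphi_k$ is lsc, being a continuous nondecreasing function of finitely many lsc functions. Hence each (P$_k$) has a solution, and all these solutions lie in the compact set $\{\psi\le v\}$.

Suppose that solutions $x_k$ converge to $\bar x$ along an infinite set $K$. Then $f(\bar x)\le0$ by (3.3), and therefore

$$v\le\psi(\bar x)\le\liminf_{k\in K}v_k\le\limsup_{k\in K}v_k\le v.$$

So $\bar x$ solves (P), and $v_k\to v$ along $K$. By compactness, every infinite subset of $\mathbb N$ contains such a $K$. Thus $v_k\to v$. □

## 5. Concluding Remarks

Under joint lower semicontinuity, density of the sample and $\rho_k^{-1}\ln k\to0$, the picture is as follows.

- Pointwise and epigraphical convergence follow from (3.2) in a single limit, once the index is allowed to move with the variable.
- The same proof covers the non-nested grids of Remark 3.1.
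- For a compact index set and data that are locally jointly continuous with their gradients, graphical convergence of the gradients follows from one penalization and the concavity of the logarithm.

We have not revisited the other results of [5], such as its nonsmooth calculus rules and its duality theory.
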